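# The saddle point property for fully convex Bolza problems over arcs of bounded variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider autonomous fully convex Bolza problems whose Hamiltonian system has an equilibrium and whose primal and dual state constraints have nonempty interior. State and costate may jump, and the constraints may be active at the equilibrium. We prove that the saddle point property and the turnpike property are each equivalent to a frequency condition: there is no other equilibrium and no sinusoidal trajectory. This condition gives strong duality and a characteristic method on the infinite horizon, with no Slater, coercivity or strict convexity assumption. For piecewise linear-quadratic Lagrangians it is equivalent to an exponential turnpike estimate for state and costate. If, in addition, no exponentially growing mode has zero cost, the stationary Hamilton–Jacobi equation has exactly one solution in a class of normalized convex functions.

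**Key words.** Fully convex Bolza problems, impulsive systems, state constraints, turnpike property, Hamilton–Jacobi equations.

**AMS subject classifications.** 49N15, 49N25, 49K15, 49N10.

## 1. Introduction

The subject of this paper is the long-time behavior of Fully Convex Bolza (FCB) problems, in which the Lagrangian is an extended real-valued convex function of state and velocity.

Rockafellar [13] proved the basic result in 1973. If the Hamiltonian is strictly concave-convex near an equilibrium, then the stable and unstable sets are described by subdifferentials of convex functions, and they meet only at the equilibrium. With state constraints, or without coercivity, the trajectories are only of bounded variation (**BV**) [14]. Hermosilla and Wolenski [7] established duality and a characteristic method for such trajectories on a finite horizon, under Slater conditions. They noted that the dynamical theory of [13] had not been developed for **BV** arcs [7, Remark 3.9].

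We determine exactly when the conclusion of [13] holds for **BV** trajectories. The data are autonomous, an equilibrium is given, and the primal and dual state constraints have nonempty interior. The answer (Theorem 3.2) is that the equilibrium must be unique and two matrix pencils must have full rank on the imaginary axis. This test also supplies the interior arcs needed in [7], and it yields a characteristic method on $[0,\infty)$ (Theorem 3.3).

The role of zero-cost oscillations is classical. It appears in linear-quadratic theory [18], in McKenzie's study of the von Neumann facet [11], and, closest to this paper, in the work of Leizarowitz [9]. He identified elliptic solutions as the obstruction to convergence for differential inclusions with compact convex graph. Lemma 5.1 is essentially his result; see also the eigenvalue tests of [2]. Here the test is imposed on the primal and dual problems together, and compactness is a conclusion.

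The main quantitative result concerns piecewise linear-quadratic Lagrangians. For them the same test is equivalent to an *exponential* turnpike estimate (Corollary 4.2). The usual proof of such estimates linearizes a smooth Hamiltonian system [17], while [5] gives spectral conditions for turnpike properties of the state in constrained linear-quadratic problems. We allow singular costs, active state constraints of any order, and failure of strict complementarity. We know of no earlier exponential estimate in this generality. Linearization is replaced by a bilinear estimate that is uniform under diagonal rescalings. Its proof borrows the representation of weighted projections through minors [3] and the bound on the variation of rational functions used in [10].

Finally, Theorem 3.7 gives a spectral criterion for uniqueness in the stationary Hamilton–Jacobi equation, analogous to Kučera's for Riccati equations [8]. Goebel [4] obtained sufficient conditions for problems without state constraints or impulses; his allow several equilibria, which ours do not. Our boundary inequalities follow Soner [16]. The use of convexity in place of an inward pointing condition appears in [6].

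### 1.1. Notation and essentials

We use standard convex analysis [15]. The indicator, support function and normal cone of a set $A$ are $\delta_A$, $\sigma_A$ and $\mathcal N_A$; for a time $t$, $\delta_t$ is the Dirac mass. The Moreau envelope of $V$ is $e_\varepsilon V$. We often use Minty's theorem: if $V$ is proper, convex and l.s.c., then $(\xi,\eta)\mapsto\xi+\eta$ is a bijection from $\operatorname{gph}\partial V$ onto $\mathbb R^n$.

An *arc* is an $\mathbb R^n$-valued function of locally bounded variation on a closed interval, taken right continuous in the interior. It may jump at finite end-points $a,b$, where we put $x(a^-)=x(a)$ and $x(b^+)=x(b)$. We write $dx=\dot x\,dt+\pi_x\,d\mu$ with $\mu$ singular. The letters $c,C$ denote positive constants that may change from line to line.

## 2. FCB problems

### 2.1. Data and constraints

For $L:\mathbb R^n\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$, set
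$$K(y,w)=L^*(w,y),\qquad H(x,y)=\sup_v\{y\cdot v-L(x,v)\},$$
$$X=\{x:\exists v,\ L(x,v)<\infty\},\qquad Y=\{y:\exists w,\ K(y,w)<\infty\}.$$
The following is assumed throughout.

**Hypothesis 2.1.**

(i) $L$ is convex and l.s.c., and $L\ge0=L(0,0)$.

(ii) $X$ and $Y$ have nonempty interior.

Part (i) places an equilibrium at the origin. Indeed, if $(0,\eta)\in\partial L(\xi,0)$, then replacing $L$ by $L(\xi+x,v)-L(\xi,0)-\eta\cdot v$ only translates the Hamiltonian trajectories. The origin may lie on the boundary of both $X$ and $Y$. The hypothesis is symmetric in $L$ and $K$, so every result about $L$ has a dual version.

### 2.2. Costs and Hamiltonian trajectories

Following [14, 7], the costs of arcs are the nonnegative measures
$$J^L(x;\cdot)=L(x,\dot x)\,dt+\sigma_Y(\pi_x)\,d\mu,\qquad J^K(y;\cdot)=K(y,\dot y)\,dt+\sigma_X(\pi_y)\,d\mu .$$
Their total masses are $J^L(x)$ and $J^K(y)$. An arc of zero cost is called *null*.

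The recession function of $L$ at $(0,d)$ is $\sigma_Y(d)$. Hence $J^L$ is the usual convex functional of the measure $(x\,dt,dx)$, and it is weak-$*$ l.s.c. [1, Theorem 2.34]. Mollification does not increase the cost, by Jensen's inequality. The cost is subadditive under concatenation, and $J^L(\theta x)\le\theta J^L(x)$ for $\theta\in[0,1]$.

Suppose that the costs are locally finite and that $x$ lies in $\overline X$ at the finite end-points. The product rule and the Fenchel–Young inequality give (cf. [7, Proposition 3.1])
$$d(x\cdot y)\le J^L(x;\cdot)+J^K(y;\cdot).\tag{2.1}$$

**Definition 2.2.** Such a pair $z=(x,y)$ is a *Hamiltonian trajectory* if equality holds in (2.1).

In the interior of the interval this is the system of [14] and [7, Definition 3.7]:
$$(-\dot y,\dot x)\in\partial H(x,y),\qquad \pi_x\in\mathcal N_{\overline Y}(y(t^\pm)),\qquad \pi_y\in\mathcal N_{\overline X}(x(t^\pm)).$$
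At the end-points it gives the jump conditions of [7, Theorem 3.8].

The *stable set* $\mathcal S^+$ consists of the values $z(0)$ of Hamiltonian trajectories on $[0,\infty)$ that tend to $0$. The *unstable set* $\mathcal S^-$ is defined in the same way on $(-\infty,0]$.

### 2.3. Value functions

As on a finite horizon, there are two value functions on each side. With arcs defined on $[0,\infty)$, let
$$\mathbb V(\xi)=\inf\{J^L(x):x(0)=\xi,\ x(t)\to0\},\qquad \mathbf V=\mathbb V+\delta_{\overline X},$$
$$\mathbb W(\eta)=\inf\{J^K(y):y(0)=-\eta,\ y(t)\to0\},\qquad \mathbf W=\mathbb W+\delta_{-\overline Y}.$$

## 3. Main results

The proofs of the theorems in this section are given in section 6.

### 3.1. The saddle point property

A *mode with exponent* $s\in\mathbb C$ is a nonzero arc $t\mapsto\operatorname{Re}(e^{st}a)$ on $\mathbb R$, with $a\in\mathbb C^n$, that is null for $L$ (a primal mode) or for $K$ (a dual mode).

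**Hypothesis 3.1** (frequency condition). There is no primal or dual mode with $\operatorname{Re}s=0$.

This is a finite-dimensional test. For $\Lambda\in\{L,K\}$ let $Z_\Lambda=\{\Lambda=0\}$, and write
$$N_\Lambda=\operatorname{span}(Z_\Lambda\cap-Z_\Lambda)=\{(a,b):A_\Lambda a+B_\Lambda b=0\}.$$
A sinusoid changes sign after half a period, and $Z_\Lambda\cap-Z_\Lambda$ is a neighborhood of $0$ in $N_\Lambda$. So Hypothesis 3.1 holds exactly when the origin is the only equilibrium and
$$\operatorname{rank}(A_\Lambda+i\omega B_\Lambda)=n\qquad\text{for all }\omega\in\mathbb R,\ \Lambda\in\{L,K\}.\tag{3.1}$$

**Theorem 3.2.** *Under Hypothesis 2.1, the following are equivalent.*

(a) *Hypothesis 3.1 holds.*

(b) *The only bounded Hamiltonian trajectory on $\mathbb R$ is $0$.*

(c) *(Turnpike property.) For all $R,\varepsilon>0$ there is $\tau$ such that, for every $T$, every Hamiltonian trajectory on $[0,T]$ with $|z(0)|,|z(T)|\le R$ satisfies $|z|\le\varepsilon$ on $[\tau,T-\tau]$.*

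(d) *(Saddle point property.) There are proper convex l.s.c. functions $V^\pm$ with $\mathcal S^+=\operatorname{gph}(-\partial V^+)$ and $\mathcal S^-=\operatorname{gph}\partial V^-$. Moreover, $\mathcal S^+\cap\mathcal S^-=\{0\}$.*

The next result identifies $V^+$.

**Theorem 3.3.** *Under Hypotheses 2.1 and 3.1, the four value functions are proper, convex and l.s.c., and their infima are attained when finite. Moreover,*
$$\mathbf V^*=\mathbb W,\qquad \mathbb V^*=\mathbf W,\qquad \eta\in\partial\mathbf V(\xi)\iff(\xi,-\eta)\in\mathcal S^+ .$$

### 3.2. Exponential decay

**Hypothesis 3.4.** For $\Lambda\in\{L,K\}$, the cone generated by $Z_\Lambda$ is closed, and $\operatorname{dist}(\cdot,Z_\Lambda)\le C(\Lambda+\sqrt\Lambda)$.

**Theorem 3.5.** *Under Hypotheses 2.1, 3.1 and 3.4 there is $\alpha>0$ with the following property. For each $R$ there is $C_R$ such that, for every $T$, every Hamiltonian trajectory on $[0,T]$ with $|z(0)|,|z(T)|\le R$ satisfies*
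$$|z(t)|\le C_R\big(e^{-\alpha t}+e^{-\alpha(T-t)}\big),\qquad t\in[0,T].\tag{3.2}$$

### 3.3. The Hamilton–Jacobi equation

**Definition 3.6.** A convex l.s.c. function $V$ is a *solution* of $H(x,-\partial V(x))=0$ if:

(i) $V\ge0=V(0)$ and $\operatorname{dom}V\subseteq\overline X$;

(ii) $V$ is finite somewhere in $\operatorname{int}X$, and $V^*$ is finite somewhere in $-\operatorname{int}Y$;

(iii) whenever $-y\in\partial V(x)$, we have $H(x,y)\le0$ if $x\in\operatorname{int}X$, and $H(x,y)\ge0$ if $y\in\operatorname{int}Y$.

On $\operatorname{int}X\times\operatorname{int}Y$, condition (iii) is the equation itself. It requires nothing where both constraints are active.

**Theorem 3.7.** *Assume Hypotheses 2.1 and 3.1.*

I. *$\mathbf V$ is a solution.*

II. *If there is no primal or dual mode with $\operatorname{Re}s>0$, it is the only solution.*

III. *If $0\in\operatorname{int}X\cap\operatorname{int}Y$, the condition in II is also necessary for uniqueness.*

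## 4. The linear-quadratic case

Consider the dynamics $\dot x=Ax+Bu+b$, a convex quadratic cost $\ell(x,u)$, and a polyhedral constraint $(x,u)\in\mathcal P$. The cost may be singular, or even linear. When it is proper, the Lagrangian
$$L(x,v)=\inf\{\ell(x,u):(x,u)\in\mathcal P,\ v=Ax+Bu+b\}$$
is convex and piecewise linear-quadratic (PLQ) [15, Chapters 10 and 11]. It remains so after an equilibrium is moved to the origin. The set $X$ is the projection of $\mathcal P$. If the control weight is positive definite or the controls are bounded, then $Y=\mathbb R^n$.

**Proposition 4.1.** *A PLQ Lagrangian satisfying Hypothesis 2.1 satisfies Hypothesis 3.4.*

*Proof.* The conjugate $L^*$ is PLQ, the set $Z_L=\partial L^*(0)$ is polyhedral, and $\sigma_{Z_L}$ is the directional derivative of $L^*$ at $0$ [15, 11.14 and 10.21]. Hence, for some $r_0>0$,
$$L^*(q)\le\sigma_{Z_L}(q)+C|q|^2\qquad\text{when }|q|\le r_0 .$$
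Given $p\notin Z_L$, take $q$ of length $r\le r_0$, directed from the projection of $p$ on $Z_L$ towards $p$. Then $L(p)\ge r\operatorname{dist}(p,Z_L)-Cr^2$. Choose $r=\min\{r_0,\sqrt{L(p)}\}$. The argument for $K$ is the same. ∎

Since (3.2) implies Theorem 3.2(c), we obtain the following.

**Corollary 4.2.** *For a PLQ Lagrangian satisfying Hypothesis 2.1, the exponential estimate (3.2) holds if and only if the equilibrium is unique and the rank conditions (3.1) hold.*

## 5. Null arcs, compactness and auxiliary estimates

### 5.1. Arcs of small cost

We include a short proof of the following lemma; compare [9].

**Lemma 5.1.** *Let $Z\subseteq\mathbb R^{2n}$ be closed and convex, with $0\in Z$. If the inclusion $(x,\dot x)\in Z$ has a bounded nonzero $C^1$ solution on $\mathbb R$, it has a nonzero solution $\operatorname{Re}(e^{i\omega t}a)$ with $\omega\in\mathbb R$.*

*Proof.* We may assume that $(a,0)\in Z$ implies $a=0$. Every cluster point of the averages of $(x,\dot x)$ over $[0,T]$ or $[-T,0]$, as $T\to\infty$, has the form $(a,0)\in Z$. So these averages tend to $0$.

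Let $\mathcal K$ be the convex cone generated by the points $(x(t),\dot x(t))$. Each of its elements has a positive multiple in $Z$.

The projection of $\mathcal K$ on the second factor is a subspace. Otherwise there is $\eta$ with $\eta\cdot\dot x\ge0$ and $\eta\cdot\dot x\not\equiv0$. Then $\eta\cdot x$ has different limits at $\pm\infty$, although both averages vanish.

It follows that $\operatorname{ri}\mathcal K$ contains a point $(a,0)$, and necessarily $a=0$. So $\mathcal K$ is a subspace $\{(a,b):Aa+Bb=0\}$, and $Z$ contains a neighborhood of $0$ in it.

The Fourier transform of $x$ satisfies $(A+i\omega B)\hat x=0$. If $A+i\omega B$ were injective for every real $\omega$, it would have a smooth left inverse, giving $x=0$. A small kernel vector therefore provides the required solution. ∎

Fix $\bar y\in\operatorname{int}Y$. Apply the Fenchel–Young inequality at the vertices of a simplex in $Y$ around $\bar y$. This gives
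$$c|v|+\bar y\cdot v\le L(x,v)+C(1+|x|),\qquad\text{hence}\qquad c|dx|+\bar y\cdot dx\le J^L(x;\cdot)+C(1+|x|)\,dt.\tag{5.1}$$

Extend an arc by zero outside its interval, and put
$$\nu_x=J^L(x;\cdot)+\sum_{e}|x(e)|\,\delta_e,$$
where $e$ runs over the finite end-points. Then (5.1) holds on $\mathbb R$ with $C\nu_x$ in place of $J^L$.

Suppose $|x|\le R$ on $[t-h,t+h]$, and let $\rho_-,\rho_+$ be probability densities on $(t-h,t)$ and $(t,t+h)$. Integrate (5.1) between times $t_-<t<t_+$, and average $t_\pm$ against $\rho_\pm$. We get
$$|x(t)|\le C\Big(\nu_x([t-h,t+h])+(1+R)h+\Big|\int\rho_-x\Big|+\Big|\int\rho_+x\Big|\Big).\tag{5.2}$$

**Lemma 5.2.** *Let $x_j$ be arcs, uniformly bounded on compact sets, with $\nu_{x_j}(I)\to0$ for every bounded interval $I$. A subsequence converges in $L^1_{\rm loc}$ to a null arc on $\mathbb R$. If the limit is zero, then $x_j(0)\to0$ along this subsequence.*

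*Proof.* By (5.1) the variations are locally bounded. The jumps created by the extension tend to zero locally. Helly's theorem and lower semicontinuity give the first assertion. For the second, let $j\to\infty$ and then $h\to0$ in (5.2). ∎

**Lemma 5.3.** *Assume Hypothesis 3.1.*

I. *For all $R,\varepsilon>0$ there are $\delta,\tau>0$ such that $\sup|x|\le R$ and $\nu_x([t-\tau,t+\tau])\le\delta$ imply $|x(t)|\le\varepsilon$.*

II. *For every $\varepsilon>0$ there is $\delta>0$ such that all bounded arcs satisfy $\sup|x|\le\varepsilon\max\{1,\nu_x(\mathbb R)/\delta\}$.*

III. *A bounded arc of finite cost on $[0,\infty)$ tends to $0$.*

*Proof.* If I fails, translation and Lemma 5.2 produce a bounded nonzero null arc on $\mathbb R$. Mollify it and apply Lemma 5.1 to $Z_L$. This contradicts Hypothesis 3.1.

For II, take $\delta$ from I with $(R,\varepsilon)$ replaced by $(\varepsilon,\varepsilon/2)$. Suppose $\theta=\varepsilon/\sup|x|<1$. The arc $\theta x$ has supremum $\varepsilon$, so $\delta<\nu_{\theta x}(\mathbb R)\le\theta\nu_x(\mathbb R)$.

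Part III follows from I. ∎

**Lemma 5.4.** *Suppose there is no primal mode with $\operatorname{Re}s\ge0$. Then every arc of finite cost on $[0,\infty)$ with $|x(t)|\le Ce^{Ct}$ is bounded.*

*Proof.* Suppose $x$ is unbounded. Choose $t_j$ at which $|x(t)|e^{-t^2/j}$ is at least half its supremum. These suprema tend to infinity, so $|x(t_j)|\to\infty$ and $t_j\to\infty$. By the growth bound, $\lambda_j=2t_j/j$ is bounded, and we may assume $\lambda_j\to\lambda\ge0$.

The arcs $x_j=x(t_j+\cdot)/|x(t_j)|$ satisfy
$$|x_j(0)|=1,\qquad |x_j(t)|\le2e^{\lambda_jt+t^2/j},\qquad J^L(rx_j)\to0\quad\text{for each }r>0.$$
Lemma 5.2 and mollification give a nonzero smooth arc $\xi$ on $\mathbb R$ with $|\xi(t)|\le Ce^{\lambda t}$, all of whose positive multiples are null. Apply Lemma 5.1 to $e^{-\lambda t}\xi(t)$ and the closed convex cone
$$\{(a,b):r(a,b+\lambda a)\in Z_L\text{ for all }r>0\}.$$
We obtain a mode with exponent $\lambda+i\omega$, a contradiction. ∎

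### 5.2. Finite horizon trajectories

Let $\Omega=\operatorname{ri}\operatorname{dom}L$. Its projection on the first factor is $\operatorname{int}X$. Fix a matrix $F$ such that $(a,Fa)\in\operatorname{span}\operatorname{dom}L$ for all $a\in\mathbb R^n$.

Let $g$ be convex, with $g$ and $g^*$ finite. Over arcs on $[0,T]$, define
$$\mathbf V_T(\xi)=\inf\{J^L(x)+g(x(T)):x(0)=\xi;\ x(0),x(T)\in\overline X\},$$
$$\mathbb W_T(\eta)=\inf\{J^K(y)+g^*(-y(T)):y(0)=-\eta\}.$$
We use the following result [7, Theorem 3.6 and Proposition 5.6]. *If there are absolutely continuous primal and dual arcs of finite cost that stay in $\operatorname{int}X$ and $\operatorname{int}Y$ on $[0,T]$, then $\mathbf V_T$ and $\mathbb W_T$ are proper and conjugate to each other, and their infima are attained when finite.*

**Lemma 5.5.** *Under Hypothesis 3.1, such interior arcs exist for every $T$. For each $a\in\mathbb R^n$ there is a Hamiltonian trajectory on $[0,T]$ with $x(0)-y(0)=a$ and $-y(T)\in\partial g(x(T))$. It satisfies*
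$$J^L(x)+J^K(y)+g(x(T))+g^*(-y(T))=-x(0)\cdot y(0)=\tfrac14\big(|a|^2-|x(0)+y(0)|^2\big).\tag{5.3}$$

*Proof.* Consider the convex set
$$\mathcal A=\Big\{x(\cdot)-x_0-\int_0^{\cdot}v\ :\ (x,v)\in C([0,T];\Omega),\ x_0\in\mathbb R^n\Big\}\subseteq C([0,T];\mathbb R^n).$$
It is open. Indeed, we may add a small $(f,Ff)$ to $(x,v)$, and $f\mapsto f-\int_0^\cdot Ff$ is an isomorphism. If $0\in\mathcal A$, we have a primal interior arc.

Otherwise, some nonzero measure is nonpositive on $\mathcal A$. Since $x_0$ is free, this measure has integral zero. Write it as $dy$ with $y(0)=y(T)=0$. Integration by parts gives
$$\int x\cdot dy+\int v\cdot y\,dt\le0$$
for continuous $(x,v)$ with values in $\Omega$, and hence for those with values in $\operatorname{dom}L$.

Take $(x,v)=\varphi(t)p$, with $0\le\varphi\le1$ and $p\in\operatorname{dom}L$. Then the measure $p\cdot(dy,y\,dt)$ is nonpositive. Since $L\ge0$, it follows that $J^K(y)=0$. The dual version of Lemma 5.3(II) gives $y=0$, a contradiction.

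Dual interior arcs exist by symmetry. By Minty's theorem, write $a=\xi+\eta$ with $\eta\in\partial\mathbf V_T(\xi)$, and take optimal arcs for $\mathbf V_T(\xi)$ and $\mathbb W_T(\eta)$. They satisfy (5.3). This forces equality in (2.1) and in the Fenchel–Young inequality for $g$. ∎

### 5.3. Subsolutions

**Lemma 5.6.** *Let $V\ge0$ be convex, l.s.c. and finite somewhere in $\operatorname{int}X$. The following are equivalent.*

(a) *$H(x,y)\le0$ whenever $x\in\operatorname{int}X$ and $-y\in\partial V(x)$.*

(b) *$V(x(a))\le J^L(x)+V(x(b))$ for every arc on a compact interval $[a,b]$ with $x(a),x(b)\in\overline X$.*

*Proof.* For $(\xi,v)\in\Omega$, the solution of
$$\dot x=v+F(x-\xi),\qquad x(0)=\xi,\tag{5.4}$$
has $(x,\dot x)\in\Omega$ for small $|t|$.

Assume (b), and let $-y\in\partial V(\xi)$. Apply (b) to (5.4) on $[-t,0]$, divide by $t$, and let $t\downarrow0$. We get $y\cdot v\le L(\xi,v)$. These $v$ fill $\operatorname{ri}\operatorname{dom}L(\xi,\cdot)$, so (a) holds.

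Assume (a). We may suppose that the right side of (b) is finite.

1. Suppose first that $x$ is $C^1$ with $(x,\dot x)\in\Omega$. Let $u(t)=e_\varepsilon V(x(t))$, let $x_\varepsilon(t)$ be the proximal point, and put $y=(x_\varepsilon-x)/\varepsilon$. Then $-y\in\partial V(x_\varepsilon)$ and $|x_\varepsilon-x|^2\le2\varepsilon u$.

   While $\varepsilon u$ is small, we can use (a) at $x_\varepsilon$ with the velocity $\dot x+F(x_\varepsilon-x)$. Since $L$ is locally Lipschitz on $\Omega$,
   $$-\dot u=y\cdot\dot x\le L(x,\dot x)+C|x_\varepsilon-x|+C|x_\varepsilon-x|^2/\varepsilon .$$
   Gronwall's lemma, run backward from $b$, bounds $u$ on $[a,b]$ uniformly for small $\varepsilon$. So $V(x(t))$ is finite, and
   $$0\le|x_\varepsilon-x|^2/(2\varepsilon)\le V(x)-V(x_\varepsilon)\to0$$
   by lower semicontinuity. Dominated convergence gives (b).

2. By (5.4) there is a smooth arc $\hat x$ on some $[-\tau,0]$ with $(\hat x,\dot{\hat x})\in\Omega$ and $V(\hat x(0))<\infty$. By subdivision it suffices to treat general arcs with $b-a<\tau$. We may also assume $x(a),x(b)\in\operatorname{int}X$: replace $x$ by $(1-\theta)x+\theta\hat x(\cdot-b)$ and let $\theta\downarrow0$ afterwards.

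   Extend $x$ slightly at both ends by (5.4), and mollify. This gives smooth arcs $x_k$ on intervals $[a_k,b_k]\to[a,b]$, with end values tending to $x(a),x(b)$ and $\limsup J^L(x_k)\le J^L(x)$. For fixed $\theta\in(0,1)$ and large $k$, step 1 applies to
   $$(1-\theta)x_k(t)+\theta\Big(\hat x(t-b_k)+\tfrac{1-\theta}{\theta}e^{F(t-b_k)}\big(x(b)-x_k(b_k)\big)\Big).$$
   This arc ends at $(1-\theta)x(b)+\theta\hat x(0)$ and costs at most $J^L(x_k)+C\theta$. Let $k\to\infty$ and then $\theta\downarrow0$. ∎

### 5.4. A uniform family of projections

Let $D=d/dt$. If a rational matrix $P(\zeta)$ has no poles on the imaginary axis, then $P(D)$ denotes the Fourier multiplier $P(i\omega)$. It is a differential operator plus convolution with an exponentially decaying kernel.

Fix an orthonormal basis of $\mathbb R^{2n}$. Let $G(\zeta)$ be the $2n\times n$ matrix of $a\mapsto(a,\zeta a)$ in that basis.

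**Lemma 5.7.** *Given $k\ge1$, there are $\gamma_0,C>0$ and a real rational function $\psi$, with no pole except $-1$ and with $1-\psi=O(|\zeta|^{-k})$, such that the following holds. For every positive diagonal matrix $S$ there is a real rational matrix $\Pi$, bounded on $|\operatorname{Re}\zeta|\le\gamma_0$, with*
$$\Pi G=\psi G,\qquad \operatorname{range}\Pi(\zeta)\subseteq\operatorname{range}G(\zeta).$$
*The operator $\Pi(D)$ is a constant matrix plus convolution with a kernel $\Gamma$ satisfying*
$$|t|\,|S\,\Gamma(t)\,S^{-1}|\le Ce^{-\gamma_0|t|}.\tag{5.5}$$

*Proof.* Let $B$ range over the sets of $n$ rows for which $\Delta_B=\det G_B$ is not identically zero. Let $n_B\le n$ and $c_B$ be the degree and leading coefficient of $\Delta_B$. Let $s_B=\prod_{i\in B}S_{ii}$, and let $E_B$ select the coordinates in $B$. Define
$$\psi_0=\prod_B\frac{\Delta_B}{c_B(1+\zeta)^{n_B}},\qquad\psi=1-(1-\psi_0)^k,$$
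$$\theta_B=\frac{s_B^2(1-\zeta^2)^{n_B}}{\sum_{B'}s_{B'}^2(1-\zeta^2)^{n_{B'}}},\qquad \Pi=\psi\sum_B\theta_B\,GG_B^{-1}E_B .$$
The two algebraic properties follow from $\sum_B\theta_B=1$.

Take $\gamma_0=1/(2n)$. On the strip $|\operatorname{Re}\zeta|\le\gamma_0$, the arguments of the numbers $(1-\zeta^2)^{n_B}$ lie in $[-1,1]$. Put $m_B=s_B(1+|\zeta|)^{n_B}$. Since $\psi/\psi_0$ is bounded on the strip, we have
$$|\theta_B|\le\frac{Cm_B^2}{\sum_{B'}m_{B'}^2},\qquad\Big|\frac{\psi}{s_B\Delta_B}\Big|\le\frac C{m_B},\qquad|s_B\Delta_B|\le Cm_B,$$
with $C$ independent of $S$.

By Cramer's rule, each nonzero entry of $SGG_B^{-1}E_BS^{-1}$ has the form $\pm s_{B'}\Delta_{B'}/(s_B\Delta_B)$. So the entries of $S\Pi S^{-1}$ are bounded on the strip, uniformly in $S$.

On each vertical line of the strip, their real and imaginary parts are rational functions of bounded degree. These have boundedly many intervals of monotonicity. Hence
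$$\int|S\,\Pi'(\pm\gamma_0+i\omega)\,S^{-1}|\,d\omega\le C.$$
Since $-\Pi'$ is the two-sided Laplace transform of $t\Gamma(t)$, inversion on these two lines gives (5.5). ∎

## 6. Proof of main results

### 6.1. Proof of Theorem 3.3

Convexity and properness are clear. Consider arcs tending to $0$, with convergent initial values and bounded costs. They are uniformly bounded by Lemma 5.3(II), and their variations are locally bounded by (5.1). Any Helly limit is bounded and has finite cost, so it tends to $0$ by Lemma 5.3(III). This proves attainment and lower semicontinuity.

By (2.1), $\mathbf V(\xi)+\mathbb W(\eta)\ge\xi\cdot\eta$. By attainment, equality holds exactly when $(\xi,-\eta)\in\mathcal S^+$. In that case $\eta\in\partial\mathbf V(\xi)$ and $\mathbb W(\eta)=\mathbf V^*(\eta)$.

Fix $a$, and apply Lemma 5.5 with $g=\frac12|\cdot|^2$. By (5.3), the costs and end values are bounded independently of $T$. Lemma 5.3(II) and (5.1) give a subsequential limit as $T\to\infty$. It is bounded and has finite costs, so it tends to $0$. It also satisfies
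$$x(0)\in\overline X,\qquad x(0)-y(0)=a,\qquad J^L(x)+J^K(y)\le-x(0)\cdot y(0).$$
Thus $z(0)\in\mathcal S^+$.

Since $a$ is arbitrary, Minty's theorem gives $\mathcal S^+=\operatorname{gph}(-\partial\mathbf V)$. So $\mathbb W\ge\mathbf V^*$, with equality on $\operatorname{ri}\operatorname{dom}\mathbf V^*$. Both functions are convex and l.s.c., so they coincide. The other conjugacy follows by symmetry. ∎

### 6.2. Proof of Theorem 3.2

*(a)⇒(c).* The total cost is at most $R^2$, so Lemma 5.3(II) bounds $z$ independently of $T$. Fix $\varepsilon'>0$, and take $\delta,\tau_0$ from Lemma 5.3(I), for both $L$ and $K$, with tolerance $\varepsilon'/2$.

Among more than $R^2/\delta$ disjoint closed intervals of length $2\tau_0$ in $(0,T)$, one carries cost at most $\delta$. So for some $\tau$ independent of $T$ and $z$, and for $T\ge2\tau$, there are $t_1<\tau$ and $t_2>T-\tau$ with $|z(t_i)|\le\varepsilon'$. The cost on $(t_1,t_2]$ is then at most $\varepsilon'^2$. For $\varepsilon'$ small, Lemma 5.3(II) gives $|z|\le\varepsilon$ there.

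*(c)⇒(b)⇒(a).* The first implication follows by restriction to long intervals. For the second, a mode paired with the zero arc is a Hamiltonian trajectory.

*(a)⇒(d).* Theorem 3.3, applied to $L(x,v)$ and to $L(x,-v)$, gives the two graphs.

Let $(\xi,\eta)\in\mathcal S^+\cap\mathcal S^-$. The forward and backward trajectories have total costs $-\xi\cdot\eta$ and $\xi\cdot\eta$, so both costs vanish. Their concatenation is bounded and null, so it vanishes for $t\ne0$ by Lemma 5.3(II). The costs of the jumps at $0$ now give $\sigma_Y(\pm\xi)=\sigma_X(\pm\eta)=0$. By Hypothesis 2.1(ii), $\xi=\eta=0$.

*(d)⇒(a).* Let $x_0$ be a bounded primal mode, translated so that $x_0(0)\neq0$. For every Hamiltonian trajectory on $[0,\infty)$ tending to $0$, (2.1) gives
$$-x_0(0)\cdot y(0)\le J^K(y)\le-x(0)\cdot y(0).$$
By maximal monotonicity of $\partial V^+$, $(x_0(0),0)\in\mathcal S^+$. In the same way it belongs to $\mathcal S^-$, which contradicts (d). Dual modes are excluded by exchanging $x$ and $y$. ∎

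*Remark 6.1.* These estimates apply to optimal arcs with a prescribed initial state. Assume Hypothesis 3.1, let $g$ and $g^*$ be finite, and let $\xi\in\operatorname{int}\operatorname{dom}\mathbf V$. Truncating arcs from the vertices of a simplex around $\xi$ bounds $\mathbf V_T$ near $\xi$, uniformly in $T$. Thus $\partial\mathbf V_T(\xi)$, the optimal terminal states, and the subgradients of $g$ there are uniformly bounded. Every optimal arc is therefore part of a Hamiltonian trajectory whose end values are bounded independently of $T$.

### 6.3. Proof of Theorem 3.5

By Theorem 3.2(c) and Lemma 5.3(II), it suffices to treat trajectories with $\sup|z|\le1$. Extend $z$ by zero, and introduce the measures
$$p=(x,Dx),\qquad q=(Dy,y),\qquad\nu=J^L(x;\cdot)+J^K(y;\cdot)+\delta_0+\delta_T .$$
Then $\nu(\mathbb R)\le3$. By (5.1), $p$ and $q$ have uniformly bounded mass on unit intervals.

For $t_0\in\mathbb R$ and a small $\gamma>0$, to be fixed in step 2, put
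$$\beta(t)=\operatorname{sech}\gamma(t-t_0),\qquad\|f\|=\int\beta\,d|f|,\qquad\kappa=\|\nu\|\in(0,3].$$
The main point is the estimate
$$\Big|\int\beta^2\,x\cdot y\,dt\Big|\le C\kappa,\tag{6.1}$$
with $C$ independent of $t_0$, $T$ and $z$.

**Step 1: directions of linear growth.** Let $N=N_L$ and $M=\{(w,y):(y,w)\in N_K\}$. Subscripts will denote orthogonal projections.

Since $L^*$ vanishes on a ball of $M$, we have $|u_M|\le CL(u)$ for all $u\in\mathbb R^{2n}$. Likewise $|u_N|\le CL^*(u)$. In particular $M\perp N$, and we write $\mathbb R^{2n}=M\oplus U\oplus N$ orthogonally. The inequalities pass to recession functions, so
$$\|p_M\|+\|q_N\|\le C\kappa,\qquad\|p\|+\|q\|\le C.\tag{6.2}$$

**Step 2: the remaining directions.** Let $E(\zeta)a=(a,\zeta a)_{N^\perp}$. By (3.1), $E(i\omega)$ is injective for real $\omega$. So
$$P(\zeta)=\big(E(-\zeta)^\top E(\zeta)\big)^{-1}E(-\zeta)^\top$$
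has no imaginary poles, and $x=P(D)p_{N^\perp}$. There is a similar formula for $y$ in terms of $q_{M^\perp}$.

Choose $m\ge0$ so that both symbols are $O(|\zeta|^m)$ at infinity. Take $\psi$ and $\gamma_0$ from Lemma 5.7, with $k=2m+2$ and a basis adapted to $M\oplus U\oplus N$. Decrease $\gamma_0$ so that neither symbol has a pole in $|\operatorname{Re}\zeta|\le\gamma_0$.

Suppose $\gamma\le\gamma_0/2$ and $|\varphi^{(j)}|\le\beta$ for $0\le j\le m$. Moving the multipliers onto $\varphi$ gives
$$\Big|\int\varphi\cdot x\Big|\le C_0\|p_{N^\perp}\|,\qquad\Big|\int\varphi\cdot y\Big|\le C_0\|q_{M^\perp}\|,\tag{6.3}$$
with $C_0$ independent of $\gamma$.

Let $\mathcal T$ be the cone generated by $Z_L$. It is closed, its lineality space is $N$, and it contains no nonzero $(a,0)$. Hence its projection $\mathcal T_v$ on the velocity factor is closed.

If $(a,v)\in\mathcal T$ and $(a',-v)\in\mathcal T$, then $a'=-a$, so $(a,v)\in N$. Choose $\eta$ nonnegative on $\mathcal T_v$ and positive off its lineality space. Then $\eta\cdot v$ vanishes on $N$ and is positive on $\mathcal T\setminus N$. By compactness we can rescale $\eta$ so that $|u_{N^\perp}|\le\eta\cdot v$ on $\mathcal T$. Consequently,
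$$|u_{N^\perp}|\le\eta\cdot v+C\operatorname{dist}(u,\mathcal T)\qquad\text{for all }u=(a,v)\in\mathbb R^{2n}.$$

By Hypothesis 3.4, $\operatorname{dist}(u,\mathcal T)\le C(r+L(u)/r)$ for $0<r\le1$. So, as measures,
$$|p_{N^\perp}|\le\eta\cdot Dx+C(r\,dt+\nu/r).$$
Take $r=\sqrt{\kappa/3}$ and integrate against $\beta$. Since $|\beta^{(j+1)}|\le C\gamma\beta$ for $0\le j\le m$, (6.3) gives
$$\|p_{N^\perp}\|\le C_1\gamma\|p_{N^\perp}\|+C_\gamma\sqrt\kappa,$$
with $C_1$ independent of $\gamma$. The same argument applies to $q$. We now fix $\gamma$ small enough to absorb the first term, and obtain
$$\|p_{N^\perp}\|+\|q_{M^\perp}\|\le C\sqrt\kappa.\tag{6.4}$$

**Step 3: proof of (6.1).** Mollifying $x$ and $y$ at scales at most $1$ preserves (6.2)–(6.4) up to a fixed factor. So we may assume that they are smooth and compactly supported. Split
$$x=(1-\psi)(D)x+\psi(D)x.$$

For $j\le m$, the symbol $\zeta^j(1-\psi)P$ is $O(|\zeta|^{-2})$, so its kernel is bounded by $Ce^{-\gamma_0|t|}$. By (6.4),
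$$|D^j(1-\psi)(D)x|\le C\sqrt\kappa/\beta .$$
Thus $\varphi=\beta^2(1-\psi)(D)x$ satisfies $|\varphi^{(j)}|\le C\sqrt\kappa\,\beta$. By (6.3) and (6.4), $|\int\varphi\cdot y|\le C\kappa$.

For the second term, let $S$ equal $\kappa^{-1}$ on $M$, $\kappa^{-1/2}$ on $U$, and $1$ on $N$. By (6.2) and (6.4),
$$\|Sp\|\le C,\qquad\|S^{-1}q\|\le C\kappa .$$
Take $\Pi$ from Lemma 5.7, and let $\chi$ be a primitive of $\beta^2$.

We have $\Pi(D)p=\psi(D)p$. Also, $\Pi(D)(\chi p)$ has the form $(\xi,\dot\xi)$, so its pairing with $q=(\dot y,y)$ has integral zero. Therefore
$$-\int\beta^2y\cdot\psi(D)x=\int\chi\,q\cdot\Pi(D)p=\iint\big(\chi(t)-\chi(s)\big)\,q(t)\cdot\Gamma(t-s)p(s)\,ds\,dt .$$
Now $|\chi(t)-\chi(s)|\le|t-s|\,e^{\gamma|t-s|}\beta(t)\beta(s)$. By (5.5), the double integral is bounded in absolute value by $C\|S^{-1}q\|\|Sp\|\le C\kappa$. This proves (6.1).

**Step 4: decay of the cost.** Let $\beta_0(t)=\operatorname{sech}\gamma t$ and $\kappa(t)=(\beta_0*\nu)(t)$. Then (6.1) reads $|\beta_0^2*(x\cdot y)|\le C\kappa$.

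Put $b=e^{-\gamma|\cdot|/2}*\beta_0^2$ and $f=b*(x\cdot y)$. Both $b$ and $e^{-\gamma|\cdot|/2}*\beta_0$ are comparable to $e^{-\gamma|\cdot|/2}$. Hence $|f|\le C\,b*\nu$.

Since $z$ is a Hamiltonian trajectory, $D(x\cdot y)$ differs from $\nu$ only by bounded atoms at $0$ and $T$. So on $[0,T]$,
$$\dot f=b*\nu+O(\epsilon),\qquad\dot f\ge c|f|-C\epsilon,\qquad\text{where }\epsilon(t)=e^{-\gamma t/2}+e^{-\gamma(T-t)/2}.$$
We may assume $c<\gamma/2$. Integrate $\dot f\ge-cf-C\epsilon$ forward from $0$, and $\dot f\ge cf-C\epsilon$ backward from $T$. As $f$ is bounded, we get
$$|f(t)|\le C\big(e^{-ct}+e^{-c(T-t)}\big).$$
The function $b*\nu$ varies by a bounded factor on unit intervals. Integrating the formula for $\dot f$ over $[t,t+1]$ therefore gives the same bound for $\kappa(t)\le C(b*\nu)(t)$ on $[1,T-1]$.

**Step 5: pointwise decay.** Use (5.2) with smooth densities at scale $h\le1$, and estimate their integrals by (6.3) and (6.4). This gives
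$$|z(t)|\le C\big(\kappa(t)+h+h^{-m-1}\sqrt{\kappa(t)}\big).$$
The choice $h=(\kappa(t)/3)^{1/(2m+4)}$ proves (3.2) on $[1,T-1]$. On the rest of $[0,T]$ it follows from $|z|\le1$. ∎

### 6.4. Proof of Theorem 3.7

For a given $V$, write $W(y)=V^*(-y)$. If $y\in\operatorname{int}Y$, then $-H(\cdot,y)$ is proper and l.s.c. by (5.1), and its conjugate is $K(y,\cdot)$. So
$$\sup_w\{x\cdot w-K(y,w)\}=-H(x,y).$$
Thus Definition 3.6(iii) says that Lemma 5.6(a) holds for both $(L,V)$ and $(K,W)$.

**Part I.** Suppose $\operatorname{dom}\mathbf V$ misses $\operatorname{int}X$. Separation gives $d\ne0$ with $\sigma_X(d)=0$ and $d\cdot\xi\ge0$ on $\operatorname{dom}\mathbf V$. Then $-d\in\partial\mathbf V(0)$, so $(0,d)\in\mathcal S^+$. Also $(0,d)\in\mathcal S^-$: stay at the origin, and let $y$ jump to $d$ at time $0$. This contradicts Theorem 3.2(d).

By symmetry, $\mathbb W$ is finite somewhere in $-\operatorname{int}Y$. Finally, $\mathbf V$ and $\mathbb W(-\cdot)$ satisfy Lemma 5.6(b), by concatenation. So $\mathbf V$ is a solution.

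**Part II.** Let $V$ be a solution, and let $\mathcal G=\operatorname{gph}(-\partial V)$. Since $\operatorname{dom}V\subseteq\overline X$, we have $W(y)\le\sigma_X(y'-y)+W(y')$ for all $y,y'$. Hence Lemma 5.6(b) holds for $W$ along all dual arcs, whatever their end values.

Choose $\bar y\in\operatorname{int}Y\cap\operatorname{dom}W$ and $\bar x\in\operatorname{int}X\cap\operatorname{dom}V$. Fix $a$, and apply Lemma 5.5 on $[0,\tau]$ with
$$g_k=e_{1/k}V+\tfrac1{2k}|\cdot|^2,\qquad\text{so that}\quad g_k\ge e_{1/k}V,\quad g_k^*\ge e_{1/k}V^* .$$
By (5.3), the initial values and all the costs are bounded in $k$. In particular, $-\bar y\cdot x_k(\tau)$ and $-\bar x\cdot y_k(\tau)$ are bounded above.

If $\tau$ is small, independently of $a$, then (5.1) and its dual version bound the variations. A limit satisfies $x(0)\in\overline X$, $x(0)-y(0)=a$, and
$$J^L(x)+J^K(y)+V(x(\tau))+W(y(\tau))\le-x(0)\cdot y(0).\tag{6.5}$$
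By (2.1) and the Fenchel–Young inequality, $z(\tau)\in\mathcal G$. By Lemma 5.6,
$$V(x(t))+W(y(t))\le-x(0)\cdot y(0)\qquad\text{on }[0,\tau].$$
In particular $z(0)\in\mathcal G$.

A point of $\mathcal G$ is determined by $x-y$, so every point of $\mathcal G$ starts such a piece. Concatenate these pieces. By (6.5) we obtain arcs on $[0,\infty)$ of finite cost, along which $V(x)+W(y)$ is bounded.

Then $-\bar y\cdot x$ and $-\bar x\cdot y$ are bounded above. By (5.1) and Gronwall's lemma, $z$ grows at most exponentially. Lemmas 5.4 and 5.3(III) give $z(t)\to0$. The total cost is at most $-x(0)\cdot y(0)$, so $z(0)\in\mathcal S^+$.

Thus $\partial V\subseteq\partial\mathbf V$. By maximal monotonicity the subdifferentials coincide, and the normalization gives $V=\mathbf V$.

**Part III.** Let $V_0(\xi)$ and $W_0(\eta)$ be the infima of $J^L$ and $J^K$ over all arcs on $[0,\infty)$ starting at $\xi$ and $\eta$. These functions are convex. They are l.s.c. by (5.1) with $\bar y=0$, its dual version, and Gronwall's lemma.

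We claim that $V_1=V_0+\delta_{\overline X}$ and $V_2=W_0^*(-\cdot)$ are solutions. Conditions (i) and (ii) of Definition 3.6 hold; for $V_2$, note that $W_0(y)\le\sigma_X(-y)$. The functions $V_1$ and $W_0$ satisfy Lemma 5.6(b), by concatenation.

Let $y$ be a dual arc on $[0,b]$, and let $x$ be an arc of finite cost on $[0,\infty)$ starting in $\overline X$. By (2.1),
$$-x(0)\cdot y(0)-J^L(x)\le J^K(y)-x(b)\cdot y(b)-V_1(x(b))\le J^K(y)+V_1^*(-y(b)).$$
Taking the supremum over $x$ gives Lemma 5.6(b) for $V_1^*(-\cdot)$. Exchanging $x$ and $y$ gives it for $V_2$. This proves the claim.

Suppose a primal mode with $\operatorname{Re}s>0$ passes through $\xi\ne0$. Then $V_1(\xi)=0$ and $(\xi,0)\in\mathcal S^-$. If $\mathbf V(\xi)=0$, then also $(\xi,0)\in\mathcal S^+$, which is impossible. So $V_1\ne\mathbf V$. A dual mode gives $V_2\ne\mathbf V$ in the same way. ∎

## 7. Some examples

### 7.1. An active constraint of third order

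Consider a problem of the kind studied by Robbins [12]:
$$L(x,v)=x_1+\tfrac12v_3^2\qquad\text{if }x_1\ge0,\ v_1=x_2,\ v_2=x_3,$$
with $L=+\infty$ otherwise. Then $K(y,w)=\frac12y_3^2$ on the set $\{w_1\le1,\ w_2=-y_1,\ w_3=-y_2\}$, and $K=+\infty$ elsewhere.

The equilibrium lies on the boundary of $X$, and $H$ is neither strictly concave nor strictly convex. A null primal arc has $x_1=0$, hence $x=0$. A smooth null dual arc has $y_3=0$, hence $y=0$. So there are no modes at all. The estimate (3.2) holds, and $\mathbf V$ is the unique solution in the sense of Definition 3.6.

### 7.2. An impulsive problem

Let $n=1$ and $L(x,v)=\frac12x^2+\delta_{\mathbb R_+}(v+\lambda x)$. Then
$$K(y,w)=\tfrac12(w-\lambda y)^2+\delta_{\mathbb R_-}(y).$$
For $\lambda=0$ this is the impulsive component of [7, Example 2]. Every $(0,y)$ with $y\le0$ is then an equilibrium, and the turnpike property fails.

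For $\lambda\ne0$ the frequency condition holds, and so does (3.2). If $\lambda>0$, then $\mathbf V(\xi)=\max\{\xi,0\}^2/(4\lambda)$, and negative states jump to the equilibrium.

### 7.3. The role of the hypotheses

Let $A$ be the rotation of $\mathbb R^2$ by $\pi/2$. The Lagrangian $\frac12|v-Ax|^2$ has a unique equilibrium, but it has the primal modes $e^{tA}a$. So the rank conditions (3.1) do not follow from uniqueness of the equilibrium.

The Lagrangian $\frac12(x^4+v^2)$ satisfies Hypothesis 3.1 and has the Hamiltonian trajectory $(1/t,-1/t^2)$ on $[1,\infty)$. So Hypothesis 3.4 cannot be omitted from Theorem 3.5.

## References

[1] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[2] J.-P. Aubin, H. Frankowska, and C. Olech, *Controllability of convex processes*, SIAM J. Control Optim., 24 (1986), pp. 1192–1211.

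[3] A. Ben-Tal and M. Teboulle, *A geometric property of the least squares solution of linear equations*, Linear Algebra Appl., 139 (1990), pp. 165–170.

[4] R. Goebel, *Duality and uniqueness of convex solutions to stationary Hamilton–Jacobi equations*, Trans. Amer. Math. Soc., 357 (2005), pp. 2187–2203.

[5] L. Grüne and R. Guglielmi, *On the relation between turnpike properties and dissipativity for continuous time linear quadratic optimal control problems*, Math. Control Relat. Fields, 11 (2021), pp. 169–188.

[6] C. Hermosilla, R. Vinter, and H. Zidani, *Hamilton–Jacobi–Bellman equations for optimal control processes with convex state constraints*, Systems Control Lett., 109 (2017), pp. 30–36.

[7] C. Hermosilla and P. R. Wolenski, *A characteristic method for fully convex Bolza problems over arcs of bounded variation*, SIAM J. Control Optim., 57 (2019), pp. 2873–2901.

[8] V. Kučera, *A contribution to matrix quadratic equations*, IEEE Trans. Automat. Control, 17 (1972), pp. 344–347.

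[9] A. Leizarowitz, *Convergence of viable solutions of differential inclusions with convex compact graphs*, SIAM J. Control Optim., 23 (1985), pp. 514–522.

[10] R. J. LeVeque and L. N. Trefethen, *On the resolvent condition in the Kreiss matrix theorem*, BIT, 24 (1984), pp. 584–591.

[11] L. W. McKenzie, *Turnpike theory*, Econometrica, 44 (1976), pp. 841–865.

[12] H. Robbins, *Junction phenomena for optimal control with state-variable inequality constraints of third order*, J. Optim. Theory Appl., 31 (1980), pp. 85–99.

[13] R. T. Rockafellar, *Saddle points of Hamiltonian systems in convex problems of Lagrange*, J. Optim. Theory Appl., 12 (1973), pp. 367–390.

[14] R. T. Rockafellar, *Dual problems of Lagrange for arcs of bounded variation*, in Calculus of Variations and Control Theory, Academic Press, 1976, pp. 155–192.

[15] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

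[16] H. M. Soner, *Optimal control with state-space constraint I*, SIAM J. Control Optim., 24 (1986), pp. 552–561.

[17] E. Trélat and E. Zuazua, *The turnpike property in finite-dimensional nonlinear optimal control*, J. Differential Equations, 258 (2015), pp. 81–114.

[18] J. C. Willems, *Least squares stationary optimal control and the algebraic Riccati equation*, IEEE Trans. Automat. Control, 16 (1971), pp. 621–634.
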